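# The Unavoidable Variability of Complex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model with $d$ parameters has variance $\sigma^2d$ however badly it is specified. We prove that a fixed fraction of this price is paid by every model and every fitting algorithm. Under Gaussian noise with an arbitrary mean, the variance of the fit plus its excess training cost is at least $c\sigma^2$ times its complexity, where $c$ is an absolute constant. The complexity is at least the number of leaves of a tree, the rank of the selected regressors, or the rank of the last hidden layer of a network, even when these are chosen from the same data. For such models the bound also holds with exponentially high probability. It extends to heavy-tailed and ARMA errors and, with a logarithmic loss, to logistic and Poisson regression.

**Keywords:** Bias-Variance Tradeoff · Model Misspecification · Regression Trees · Neural Networks · Convex Order · Generalized Linear Models

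## 1 Introduction

Barr, Shaw and Sobel [1] set out to make a theorem of the principle that complexity brings variance. They compare nested linear models by eigenvalue interlacing, and they close with the belief that a similar law governs trees, networks, ensembles and any other procedure whose complexity can be measured.

The obstacle is that such procedures choose their own features. A tree with $d$ leaves is a projection on a $d$-dimensional subspace, but the subspace depends on the noise, and it might be chosen so as to avoid the noise. We show that no algorithm can do this while keeping its training cost near the minimum. The result is a floor under the variance, which rises with complexity and does not deteriorate with the sample size.

### 1.1 The Bias-Variance Tradeoff of an Arbitrary Fit

The inputs are fixed, or conditioned upon, and the responses form a vector $Y\in\mathbb R^N$. A **model** is a Borel function $\mathrm{pen}:\mathbb R^N\to[0,\infty]$, finite exactly on the permitted vectors of fitted values. The training cost and its excess are
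$$
\mathcal C_Y(f)=|Y-f|^2+\mathrm{pen}(f),\qquad e_Y(f)=\mathcal C_Y(f)-\inf_g\mathcal C_Y(g).
$$
A **fit** is any random vector $\hat f$, jointly distributed with $Y$, that has finite penalty. It may come from a greedy, randomized or prematurely stopped algorithm. Put
$$
var(\hat f)=E|\hat f-E\hat f|^2,\qquad bias(\hat f)=E\,e_Y(\hat f).
$$
As in [1], bias is measured by training cost. We count only the part that the algorithm adds to the model's own minimum, so an exact minimizer has $bias=0$.

For $Y\sim\mathcal N(\mu,\sigma^2I_N)$, with no assumption on $\mu$, we shall prove
$$
var(\hat f)+bias(\hat f)\ \ge\ c\,\sigma^2\,cx(\hat f),\qquad c=10^{-6},\tag{1}
$$
where $cx$ is the complexity defined in the next section. The constant has not been optimized.

## 2 The Specification of a Nonlinear Model

Most work on the complexity of adaptive fits concerns the degrees of freedom, $df=\sigma^{-2}\sum_i\mathrm{cov}(\hat f_i,Y_i)$. Tibshirani [2] asked whether selecting the best $d$ regressors uses at least $d$ degrees of freedom, and this follows from Hansen and Sokol [3]. By Cauchy–Schwarz, it yields only $var\ge\sigma^2d^2/N$. Kur, Putterman and Rakhlin [4, Theorem 3] obtain a bound of the same squared form for convex models at the worst-case mean.

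Derumigny and Schmidt-Hieber [5] bound the variance of estimators whose statistical bias is uniformly small. Other lower bounds treat linear predictors [6, 7], or trees whose partition is independent of the responses being averaged [8]. Inequality (1) holds at each mean, allows features learned from the responses, and does not involve $N$.

For random vectors we write $\langle A,B\rangle=E[A\cdot B]$ and $\|A\|^2=E|A|^2$. A random vector $R$ is **$\rho$-subgaussian** if $Ee^{t\cdot R}\le e^{\rho^2|t|^2/2}$ for all $t$. This implies $ER=0$ and $\|R\|^2\le\rho^2N$, and it is inherited by conditional expectations of $R$. We freely enlarge the probability space by independent randomness.

**Definition 2.1.** The **complexity** $cx(\hat f)$ is the supremum of $\|U\|^2$ over 1-subgaussian vectors $U$, depending on $(Y,\hat f)$ in any way, for which $h=\sigma U/24$ satisfies
$$
\mathrm{pen}(\hat f+h)+\mathrm{pen}(\hat f-h)-2\,\mathrm{pen}(\hat f)\le2|h|^2\quad\text{a.s.}\tag{2}
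$$
A random subspace $\hat L$ is **free** if the left side of (2) is at most zero for every $h\in\hat L$.

Thus $cx$ counts the directions in which the fit can move, both ways, by a small multiple of the noise. For a linear model it equals the dimension. If $\hat L$ is free and $G$ is an independent standard Gaussian vector, the projection $U=P_{\hat L}G$ gives
$$
cx(\hat f)\ge E\dim\hat L.\tag{3}
$$

**Trees, ensembles, networks and subsets.** Let the model be a union of subspaces $L_j$, with $\mathrm{pen}(f)=\min\{\pi_j:f\in L_j\}$. Any $L_j$ attaining this minimum at $\hat f$ is free. Its dimension is:

- for a tree, the number of nonempty leaves;
- for a sum of trees, the rank of all the leaf indicators;
- for a network with a linear output, the rank of the last hidden layer;
- for subset selection, the rank of the selected columns.

The choice $\pi_j=0$ is plain least squares. Other choices give $C_p$, BIC with known variance, and cost-complexity pruning.

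**Weight decay.** Let $f=\Phi(w)\beta$ carry the penalty $\lambda|\beta|^2+r(w)$, minimized over representations of $f$. Suppose $h$ lies in the span of the left singular vectors of $\Phi(\hat w)$ with singular value at least $\sqrt\lambda$. Then $h=\Phi(\hat w)u$ with $\lambda|u|^2\le|h|^2$, so (2) holds. Hence $cx$ is at least the expected number of these singular values.

If an algorithm reports a representation that is not the cheapest, one may replace $\mathrm{pen}(\hat f)$ by the penalty actually paid, in both the bias and (2). The proofs are unchanged.

**The cost of searching.** Suppose a set $\hat S$ of orthonormal regressors $x_j$ is selected, its span is free, and $P(T\subset\hat S)\le q^{|T|}$ for all $T$. Take $U=\tau\sum_{j\in\hat S}\epsilon_jx_j$, with independent signs $\epsilon_j$ and $\tau^2=\log(1/q)$. Since $q\tau^{2m}\le m!$, a comparison of power series gives
$$
Ee^{t\cdot U}\le\prod_j\big(1+q(\cosh(\tau\,t\cdot x_j)-1)\big)\le e^{|t|^2/2}.
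$$
So $cx\ge E|\hat S|\log(1/q)$. For the best $k$ of $p$ regressors at $\mu=0$ one may take $q=k/p$. Together with (3), inequality (1) then gives the true order $\sigma^2k\log(ep/k)$ of the variance.

### 2.1 Nested Nonlinear Models

Inclusion of models does not order their variances, even up to a constant. Take three ordered inputs and $\mu=(-t,0,t)$. The best two-leaf tree uses each of its two splits with probability one half, so its variance is asymptotic to $3t^2/8$ as $t\to\infty$. The saturated three-leaf tree has variance $3\sigma^2$. Janson, Fithian and Hastie [9] use such ties to make degrees of freedom unbounded.

Nor is it enough that a model contain a large subspace. Let $\mu=0$, and let the model be the union of a $d$-dimensional subspace $L$ and the ball of radius $\epsilon$ about the origin. When $|Y|>\epsilon$, least squares prefers $L$ only if $|P_LY|^2\ge2\epsilon|Y|-\epsilon^2$. As $N\to\infty$ the variance is therefore at most $\epsilon^2+o(1)$.

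These examples are why we seek a floor, and why complexity is measured at the fit.

## 3 Bias-Variance in Nonlinear Models

Write $A\preceq Z$ if $E\varphi(A)\le E\varphi(Z)$ for every lower semicontinuous convex $\varphi$. This implies $EA=EZ$. By Jensen's inequality it holds for conditional expectations of copies of $Z$, and for convex combinations of those.

Given Gaussian noise $Z$ and a perturbation $U$ that may depend on it, we will construct two substitute noises $Z_\pm\preceq Z$. Their difference points along $U$, and their midpoint lies within $O(\|U\|)$ of $Z$. If $\hat f$ hardly varied, the fits $\hat f\pm h$ would do better on the substitute data than convexity permits.

The underlying intuition is that optimizers driven by the same noise cannot point in opposite directions. It comes from Hu's covariance inequality for convex functions [10] and from Talagrand's positivity principle for spin glasses [11]. Ota [12] bounds the distance between near-maximizers in terms of the Gaussian width of the whole model. We need a bound in which that width does not appear.

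Resolving a random vector into scales of information, and testing each scale in a Gaussian channel, are ideas from the work of Liu [13] and Zadik [14] on majorizing measures. Choosing each scale by a penalized optimization is in the spirit of van Handel [15]. The additional task here is to keep the substitute noises close to the given one.

### 3.1 The Information in a Perturbation

We write $I$ for mutual information and $KL$ for relative entropy. Three known results will be used.

**Theorem 3.1** (the vector form of Russo and Zou [16]). *If $R$ is $\rho$-subgaussian conditionally on $J$, then for every random element $V$,*
$$
\|E[R\mid V,J]\|^2\le2\rho^2I(R;V\mid J).
$$

Indeed, the Gibbs variational formula gives $t\cdot E_qR\le KL(q\|p)+\rho^2|t|^2/2$, where $p$ is the law of $R$ given $J$ and $q$ its law given $(V,J)$. Optimize over $t$ and average.

**Theorem 3.2** (Föllmer [17]; see also [18]). *Let $B$ be a standard Brownian motion on $[0,1]$, and let $g\ge0$ be bounded with $Eg(B_1)=1$. Put $g(t,x)=Eg(x+B_{1-t})$ and $v_t=\nabla\log g(t,B_t)$. Under the measure $Q$ with density $g(B_1)$, the process $B_t-\int_0^tv_s\,ds$ is a standard Brownian motion, and*
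$$
E_Q\int_0^1|v_t|^2dt=2E_Q\log g(B_1).
$$

**Theorem 3.3** (Talagrand [19]). *A vector $Y$ with law $\nu$ can be coupled with $Y'\sim\gamma=\mathcal N(\mu,\sigma^2I)$ so that $\|Y-Y'\|^2\le2\sigma^2KL(\nu\|\gamma)$.*

The next lemma reveals $U$ in stages. The information spent at each stage is bounded in terms of the variance that the stage explains.

**Lemma 3.4.** *Let $U$ be 1-subgaussian, $n\ge1$ and $\epsilon>0$. There are finite-valued variables $J_0,\dots,J_n$, with $J_0$ constant and each a function of the next, and a martingale $m_0=0,m_1,\dots,m_n$ with respect to them, whose increments $D_k=m_k-m_{k-1}$ satisfy:*

*(a) $\sum_k\|D_k\|^2=\|m_n\|^2\le\|U\|^2$ and $\|U-m_n\|\le\epsilon+2^{-n}\sqrt N$;*

*(b) given $J_{k-1}$, both $D_k$ and $m_n-m_{k-1}$ are $2^{1-k}$-subgaussian;*

*(c) $2I(Z;J_k\mid J_{k-1})\le4^k\|D_k\|^2$ for every random vector $Z$ on the original probability space.*

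*Proof.* Let $U'$ be a conditional expectation of $U$ on a finite partition, with $\|U-U'\|\le\epsilon$. It is 1-subgaussian. For a law $p$ on its range, with mean $m(p)$ and entropy $H(p)$, put
$$
\Psi_k(p)=4^k|m(p)|^2+2H(p).
$$
Given $J_{k-1}$, let $p$ be the conditional law of $U'$. Among all finite mixtures $p=\sum_jw_jp_j$ with positive weights, choose one maximizing $\sum_jw_j\Psi_k(p_j)$. A maximizer exists because the convex hull of the graph of $\Psi_k$ is compact.

Using fresh randomness, draw $j$ with probability $w_jp_j(U')/p(U')$, and set $J_k=(J_{k-1},j)$. The conditional law of $U'$ is now $p_j$. Let $m_k=E[U'\mid J_k]$.

Comparison with the trivial mixture gives $2I(U';J_k\mid J_{k-1})\le4^k\|D_k\|^2$. Data processing then gives (c).

No component $r=p_j$ can be split further with profit. For $q\ll r$ and small $\delta$, write $r=\delta q+(1-\delta)q_\delta$. Optimality gives
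$$
4^k\delta\,|m(q)-m(r)|^2\le2\delta\,KL(q\|r)+2(1-\delta)KL(q_\delta\|r).
$$
The last term is $O(\delta^2)$, so $4^k|m(q)-m(r)|^2\le2KL(q\|r)$. Consequently
$$
\log E_re^{t\cdot(U'-m(r))}=\sup_q\big\{t\cdot(m(q)-m(r))-KL(q\|r)\big\}\le4^{-k}|t|^2/2 .
$$
Thus $U'-m_k$ is $2^{-k}$-subgaussian given $J_k$, and this is also true for $k=0$. The case $k=n$ gives the distance bound in (a), and the rest of (a) is martingale orthogonality. Taking conditional expectations of $U'-m_{k-1}$ gives (b). $\square$

## 4 Comparing variance with complexity

Let $Z$ be standard Gaussian and $U$ be 1-subgaussian, with any joint law, and apply Lemma 3.4. There are three steps.

**The first step** makes the noise independent of each $J_k$.

**Claim 4.1.** *There are standard Gaussian vectors $W_1,\dots,W_n$, with $W_k$ independent of $J_k$, such that $b=\sum_k2^{-k}(Z-W_k)$ satisfies $\|b\|\le2\|U\|$.*

*Proof.* Use an independent Brownian bridge to form a Brownian motion with $B_1=Z$. For each value $j$ of $J_k$ and $t<1$, define
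$$
g^k_j(t,x)=P(J_k=j\mid B_t=x),\qquad v^k_t=\nabla\log g^k_{J_k}(t,B_t),\qquad W_k=Z-\int_0^1v^k_t\,dt .
$$
Given $J_k=j$, the law of $B$ has density $P(J_k=j\mid B_1)/P(J_k=j)$. By Theorem 3.2, $W_k$ is standard Gaussian under each of these conditional laws, hence independent of $J_k$. The same theorem gives $\int_0^1\|v^k_t\|^2dt=2I(Z;J_k)$.

Each $g^{k-1}_i$ is the sum of the $g^k_j$ over the values $j$ that refine $i$. Therefore
$$
E[v^k_t\mid B_t,J_{k-1}=i]=\sum_j\frac{g^k_j}{g^{k-1}_i}\,\frac{\nabla g^k_j}{g^k_j}=\nabla\log g^{k-1}_i(t,B_t).
$$
For fixed $t$, then, $v^k_t$ is a martingale in $k$ starting at zero. Its increments are orthogonal, and by (c),
$$
\int_0^1\|v^k_t-v^{k-1}_t\|^2dt=2I(Z;J_k\mid J_{k-1})\le4^k\|D_k\|^2 .
$$
In the sum $\sum_k2^{-k}v^k_t$, the $k$th increment has coefficient at most $2^{1-k}$. Hence
$$
\|b\|^2\le\int_0^1\Big\|\sum_k2^{-k}v_t^k\Big\|^2dt\le\sum_k4^{1-k}4^k\|D_k\|^2\le4\|U\|^2.\qquad\square
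$$

**The second step** adds $\pm D_k$ to $W_k$ and removes the part that can be detected. Put
$$
V_k^\pm=W_k\pm2^{k-2}D_k,\qquad \hat D_k^\pm=E[D_k\mid V_k^\pm,J_{k-1}],\qquad S_\pm=\sum_k\hat D_k^\pm .
$$

**Claim 4.2.** *$\langle m_n,S_\pm\rangle\le\frac12\|m_n\|^2$ and $\|S_\pm\|^2\le\frac32\|m_n\|^2$.*

*Proof.* Fix a sign and omit it. We first show that every $R$ which is $\rho$-subgaussian given $J_{k-1}$ satisfies
$$
|\langle R,\hat D_k\rangle|\le\rho\,2^{k-2}\|D_k\|^2.\tag{4}
$$
With fresh randomness, draw $D'$ from the law of $D_k$ given $(V_k,J_{k-1})$. Then $\langle R,\hat D_k\rangle=\langle R,D'\rangle$ and $\|D'\|=\|D_k\|$. By data processing,
$$
I(R;D'\mid J_{k-1})\le I(V_k;D'\mid J_{k-1})=I(V_k;D_k\mid J_{k-1})\le\tfrac12\,4^{k-2}\|D_k\|^2 .
$$
The last bound holds because $V_k$ has law $\mathcal N(\pm2^{k-2}D_k,I)$ given $J_k$. Theorem 3.1 yields $\|E[R\mid D',J_{k-1}]\|\le\rho2^{k-2}\|D_k\|$, and Cauchy–Schwarz gives (4).

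Since $E[\hat D_k\mid J_{k-1}]=0$, property (b) and (4) give
$$
\langle m_n,\hat D_k\rangle=\langle m_n-m_{k-1},\hat D_k\rangle\le\tfrac12\|D_k\|^2 .
$$
Summing over $k$ proves the first assertion.

For $l\ge k$, the vector $\hat D_l$ is $2^{1-l}$-subgaussian given $J_{l-1}$, by (b) and Jensen's inequality. It is therefore so given $J_{k-1}$. By (4), $|\langle\hat D_l,\hat D_k\rangle|\le2^{k-l-1}\|D_k\|^2$, and
$$
\|S\|^2\le\sum_k\|D_k\|^2\Big(\tfrac12+2\sum_{l>k}2^{k-l-1}\Big)\le\tfrac32\|m_n\|^2.\qquad\square
$$

Now $E[W_k\mid V_k^\pm,J_{k-1}]=W_k\pm2^{k-2}(D_k-\hat D_k^\pm)$. Define the convex combinations
$$
Z_\pm=2^{-n}Z+\sum_{k=1}^n2^{-k}E[W_k\mid V_k^\pm,J_{k-1}]=Z-b\pm\tfrac14(m_n-S_\pm).
$$
They satisfy $Z_\pm\preceq Z$. The two claims give
$$
\|Z_++Z_--2Z\|\le5\|U\|,\qquad\langle m_n,Z_+-Z_-\rangle\ge\tfrac14\|m_n\|^2,\qquad\|Z_+-Z_-\|\le2\|U\| .
$$
Since $m_n$ can be taken arbitrarily close to $U$, we obtain the following.

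**Theorem 4.3.** *Let $Z$ be standard Gaussian and $U$ be 1-subgaussian, with any joint law. For each $\epsilon>0$ there are $Z_\pm\preceq Z$ with*
$$
\|Z_++Z_--2Z\|\le5\|U\|,\qquad\langle U,Z_+-Z_-\rangle\ge\tfrac14\|U\|^2-\epsilon.\qquad\square
$$

**The third step** evaluates the fit on the substitute data. For later use we allow $Y=\mu+\sigma\Pi Z$, where $\Pi$ is a fixed orthogonal projection. We also allow any cost that equals $\kappa(f)-2f\cdot Y$ up to a term not involving $f$. The function
$$
F(y)=\sup_f\{2f\cdot y-\kappa(f)\}
$$
is convex, and we require $EF(Y)<\infty$. For least squares this holds because $F(y)\le|y|^2$. By the definition of $F$, for all $f$ and $y$,
$$
F(y)\ge F(Y)-e_Y(f)+2f\cdot(y-Y).\tag{5}
$$

Let $h=s\sigma U$, with $s>0$ and $U$ 1-subgaussian. Put
$$
\Gamma=E[e_Y(\hat f+h)+e_Y(\hat f-h)],
$$
and assume that $\Gamma$ and $var(\hat f)$ are finite. Apply Theorem 4.3 to $\Pi U$, and use (5) with $f=\hat f\pm h$ and $y=\mu+\sigma\Pi Z_\pm$. Convex order gives $EF(\mu+\sigma\Pi Z_\pm)\le EF(Y)$. Taking expectations and adding the two inequalities,
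$$
\Gamma\ge2s\sigma^2\langle\Pi U,Z_+-Z_-\rangle+2\sigma\big\langle\hat f-E\hat f,\ \Pi(Z_++Z_--2Z)\big\rangle.\tag{6}
$$
We may center $\hat f$ here because $Z_++Z_--2Z$ has mean zero.

Write $x=\|\Pi h\|$ and let $\epsilon\to0$. Then
$$
4s\Gamma\ge2x^2-40x\sqrt{var(\hat f)}\ge x^2-400\,var(\hat f),
$$
that is,
$$
\|\Pi h\|^2\le400\,var(\hat f)+4s\,\Gamma.\tag{7}
$$
This is trivially true as well when the right side is infinite.

Return to least squares, with $\Pi=I$, $s=1/24$ and $U$ as in Definition 2.1. The second difference of the squared loss is $2|h|^2$, so (2) gives $\Gamma\le2\,bias(\hat f)+4\|h\|^2$. Inequality (7) becomes
$$
\frac{\sigma^2\|U\|^2}{576}=\|h\|^2\le1200\,var(\hat f)+bias(\hat f).
$$
Since $576\cdot1200<10^6$, the main result follows.

**Theorem 4.4.** *Let $Y\sim\mathcal N(\mu,\sigma^2I_N)$. For every $N$, every $\mu$, every model and every fit,*
$$
var(\hat f)+bias(\hat f)\ge c\,\sigma^2cx(\hat f),\qquad c=10^{-6}.
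$$
*In particular, an exact minimizer with a free subspace $\hat L$ has $var(\hat f)\ge c\,\sigma^2E\dim\hat L$.* $\square$

The bound is of the right order for every finite family of linear models.

**Corollary 4.5.** *Consider least squares over a finite union of subspaces, none contained in another, whose smallest dimension is $d$. Then*
$$
c\,\sigma^2d\le\inf_\mu var(\hat f)\le\sigma^2d .
$$

*Proof.* The lower bound is Theorem 4.4. For the upper bound, choose $\mu_0$ in a $d$-dimensional member $L$ and in no other member, and let $\mu=t\mu_0$. For fixed noise, $L$ is selected once $t$ is large. Also $|\hat f-\mu|\le2|Y-\mu|$. By dominated convergence, $E|\hat f-\mu|^2\to\sigma^2d$. $\square$

### 4.1 The Variability of a Typical Fit

A large variance could be the work of rare events. The next theorem excludes this.

**Theorem 4.6.** *In the setting of Theorem 4.4, let $\hat L$ be free. For every $a\in\mathbb R^N$ and $d\ge1$,*
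$$
P\Big(\dim\hat L\ge d\ \text{ and }\ |\hat f-a|^2+e_Y(\hat f)\le c\sigma^2d/6\Big)\le e^{-cd/8}.
$$

*Proof.* Suppose the event has probability $e^{-\ell}>0$, and work conditionally on it. The law of $Y$ then has relative entropy at most $\ell$ with respect to its original law. Theorem 3.3 supplies $Y'\sim\mathcal N(\mu,\sigma^2I)$ such that $\Delta=Y'-Y$ has $\|\Delta\|^2\le2\sigma^2\ell$.

Regard $\hat f$ as a fit to $Y'$ in the model $\mathrm{pen}(f)+|f-a|^2$. Condition (2) holds on $\hat L$, so the complexity is at least $d$. Up to a term not involving $f$, the new training cost is $\mathcal C_Y(f)+|f-a-\Delta|^2$. The new excess at $\hat f$ is therefore at most $e_Y(\hat f)+2|\hat f-a|^2+2|\Delta|^2$. Theorem 4.4 gives
$$
c\sigma^2d\le3\|\hat f-a\|^2+Ee_Y(\hat f)+4\sigma^2\ell\le\tfrac12c\sigma^2d+4\sigma^2\ell .
$$
Hence $\ell\ge cd/8$. $\square$

Taking $a$ to be the fit on an independent replicate shows that two least squares trees with $d$ leaves differ by more than $c\sigma^2d/6$ in squared norm, except with probability $e^{-cd/8}$.

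## 5 Generalized Linear Models and Other Noise

For a canonical link, $f$ is the vector of linear predictors, and the cost is
$$
\mathcal C_Y(f)=2\sum_i\big(A(f_i)-Y_if_i\big)+\mathrm{pen}(f).
$$
The Gaussian, logistic and Poisson cases have $A(t)=t^2/2$, $\log(1+e^t)$ and $e^t$. All have the form allowed in the third step. Discrete responses require a version of Theorem 4.3 for random signs.

### 5.1 Two-Point Noise

**Claim 5.1.** *Let $Z$ be uniform on $\{-1,1\}^N$ and $U$ be 1-subgaussian, with any joint law. Suppose $\|U\|^2>16N4^{-n}$. Then there are $Z_\pm\preceq Z$ with*
$$
\|Z_++Z_--2Z\|\le9\sqrt n\,\|U\|,\qquad\langle U,Z_+-Z_-\rangle\ge\frac{\|U\|^2}{80\sqrt n}.
$$

*Proof.* We use a sequential coupling of the kind introduced by Marton [20]. Given a sign vector $\zeta$ and a variable $J$, put $v_i=E[\zeta_i\mid J,\zeta_1,\dots,\zeta_{i-1}]$. With fresh independent randomness, draw signs $\zeta'_i$ with means $(\zeta_i-v_i)/(1+|v_i|)$.

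Each $\zeta_i'$ has mean zero given $J$ and the earlier coordinates of $\zeta$ and $\zeta'$. So $\zeta'$ is uniform and independent of $J$. The mean used to draw $\zeta_i'$ differs from $\zeta_i$ by at most $2|v_i|$. We call this *resetting $\zeta$ given $J$*.

Apply Lemma 3.4 with $\|U-m_n\|\le\|U\|/4$, and note that $\sum_k\|D_k\|\le\sqrt n\|U\|$. A bar will denote conditional expectation given the original variables and $J_n$.

Let $W_k$ be the result of resetting $Z$ given $J_k$. Pinsker's inequality and the chain rule give $\|v\|^2\le2I(Z;J_k)$. By (c), $\|\overline W_k-Z\|\le2\sum_{j\le k}2^j\|D_j\|$, so
$$
\sum_k2^{-k}\|\overline W_k-Z\|\le4\sqrt n\,\|U\|.\tag{8}
$$

Put $\theta=1/(40\sqrt n)$ and $\lambda_k=\theta2^{k-1}$. By (b), $\lambda_kD_k$ is $\theta$-subgaussian. Let $T_k$ be this vector with each coordinate clipped to $[-1,1]$. Integrating the tail bound $2e^{-t^2/(2\theta^2)}$ gives
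$$
\|T_k-\lambda_kD_k\|^2\le4\theta^4Ne^{-800n}\le\theta^4\|U\|^2.\tag{9}
$$

Form $V_k^\pm$ by replacing each coordinate $W_{k,i}$, independently with probability $|T_{k,i}|$, by $\pm\,\mathrm{sign}\,T_{k,i}$. Given $J_k$, its coordinates are independent with means $\pm T_{k,i}$. A sign with mean $t$ has relative entropy at most $t^2$ with respect to a fair sign. Hence $I(D_k;V_k^\pm)\le\lambda_k^2\|D_k\|^2$.

Let $Z_k^\pm$ be the result of resetting $V_k^\pm$ given a constant. In this reset, $v_i$ is the conditional expectation of $\pm T_{k,i}$ given the earlier coordinates of $V_k^\pm$. By (9) and Theorem 3.1,
$$
\|v\|\le\|E[T_k\mid V_k^\pm]\|\le\theta^2\|U\|+\sqrt2\,\theta\lambda_k\|D_k\|.\tag{10}
$$

Define $Z_\pm=2^{-n}Z+\sum_k2^{-k}\overline{Z_k^\pm}$, so that $Z_\pm\preceq Z$. Let $Q_k$ have coordinates $|T_{k,i}|\overline W_{k,i}$, so that $\|Q_k\|\le\lambda_k\|D_k\|$. By (10),
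$$
Z_\pm=Z+\sum_k2^{-k}\big(\overline W_k-Z-Q_k\pm T_k\big)+r_\pm,\qquad\|r_\pm\|\le4\sqrt n\,\theta^2\|U\| .
$$
Adding the two expressions and using (8) gives the first assertion. Subtracting them and using (9) gives
$$
\|Z_+-Z_--\theta m_n\|\le10\sqrt n\,\theta^2\|U\|=\theta\|U\|/4 .
$$
Thus $\|Z_+-Z_--\theta U\|\le\theta\|U\|/2$, which gives the second assertion. $\square$

Now let $Y=\mu+\sigma\Pi Z$ with $Z$ a uniform sign vector, and insert the claim, applied to $\Pi U$, into (6). With $x=\|\Pi h\|$ we obtain $40\sqrt n\,s\Gamma\ge x^2-720\,n\,x\sqrt{var(\hat f)}$. Therefore, for every $n\geq1$,
$$
\|\Pi h\|^2\le(720n)^2var(\hat f)+80\sqrt n\,s\,\Gamma+16s^2\sigma^2N4^{-n}.\tag{11}
$$
The last term covers the case in which $\Pi U$ is too small for the claim to apply.

### 5.2 Independent Responses

**Definition 5.2.** A real random variable $y$ has a **Gaussian part**, or a **two-point part**, of scale $\sigma$ and weight $\alpha$ if it can be written as $y=y^0+\sigma\eta z$ with $\eta\in\{0,1\}$ and $P(\eta=1\mid y)\ge\alpha$. Here $z$ is standard normal, or a fair sign respectively, and is independent of $(y^0,\eta)$.

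Suppose $y$ has a density $g$ whose logarithm is $1/\sigma$-Lipschitz. The convolution of $g$ with $\mathcal N(0,\sigma^2)$ lies between $g/2$ and $3g$. Splitting off one third of this convolution gives a Gaussian part of weight $1/6$. This covers Laplace, logistic and Student errors.

Suppose $y$ is integer-valued with masses $g_j$. For each $j$, split off mass $\frac12\min(g_j,g_{j+1})$ at both $j$ and $j+1$. This gives a two-point part of scale $1/2$. For $0<\delta\le1/2$, its weight is at least $\delta/2$ for Bernoulli laws with mean in $[\delta,1-\delta]$ and for Poisson laws with mean at least $\delta$.

Let the $Y_i$ be independent, with such parts, and let $\hat L$ be free. For least squares and logistic regression put $K=1$. For Poisson regression fix any $K\ge1$, and replace $\hat L$ by $\{0\}$ whenever some fitted mean exceeds $K/2$. Write $d=E\dim\hat L$.

Take $h=s\sigma P_{\hat L}G$ with $G$ an independent standard Gaussian vector and $s\le1$. Then
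$$
\Gamma\le2\,bias(\hat f)+2Ks^2\sigma^2d .
$$
For the first two costs this follows from $A''\le1$. For the Poisson cost, where $\sigma=1/2$, it follows from $E\cosh(\sqrt v\,G_1)-1\le v$ for $v\le1$.

Draw the decompositions of Definition 5.2 from their conditional laws given the $Y_i$, using fresh independent randomness. Then $Y=Y^0+\sigma\Pi Z$, where $\Pi=\mathrm{diag}(\eta_i)$ and $Z$ is independent of $(Y^0,\Pi)$. Since $\Pi$ and $\hat L$ are conditionally independent given $Y$,
$$
\|\Pi h\|^2=s^2\sigma^2\,E\sum_i\eta_i(P_{\hat L})_{ii}\ge\alpha s^2\sigma^2d .
$$
Given $(Y^0,\Pi)$, the vector $P_{\hat L}G$ is still 1-subgaussian. We may therefore apply (7) or (11) conditionally and average, noting that the average conditional variance is at most $var(\hat f)$.

For Gaussian parts, take $s=\alpha/16$ in (7). This gives
$$
\tfrac12\alpha s^2\sigma^2d\le400\,var(\hat f)+bias(\hat f).
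$$
For two-point parts and $d\ge1$, take $n=\lceil\log_4(64N/\alpha)\rceil$ and $s=\alpha/(640K\sqrt n)$ in (11). This gives
$$
\tfrac12\alpha s^2\sigma^2d\le(720n)^2var(\hat f)+bias(\hat f).
$$
We arrive at the following, in which $c'>0$ is an absolute constant.

**Theorem 5.3.** *Let the responses be independent, with $\hat L$, $K$ and $d$ as above. The model need not be correctly specified.*

*(i) If each response has a Gaussian part of scale $\sigma$ and weight $\alpha$, then for the least squares cost*
$$
var(\hat f)+bias(\hat f)\ge c'\alpha^3\sigma^2d .
$$

*(ii) If each response has a two-point part of scale $1/2$ and weight $\alpha$, and $d\ge1$, then*
$$
var(\hat f)+bias(\hat f)\ge\frac{c'\alpha^3\,d}{K^2\log^3(2N/\alpha)} .
$$
*This holds for least squares, for logistic regression with binary responses, and for Poisson regression with count responses.* $\square$

### 5.3 Time Series Errors

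Let $Y$ be an arbitrary trend plus a stationary Gaussian ARMA process whose spectral density on $[-\pi,\pi]$ is at least $\sigma^2/(2\pi)$. The covariance matrix of $Y$ then dominates $\sigma^2I$. Hence $Y=Y^0+\sigma Z$, with $Z$ standard Gaussian and independent of $Y^0$.

Apply (3) and Theorem 4.4 given $Y^0$, and average. For every fit of the trend with a free subspace $\hat L$,
$$
var(\hat f)+bias(\hat f)\ge c\,\sigma^2E\dim\hat L .
$$
Theorem 4.6 carries over in the same way. In particular, both bounds apply to least squares fits with estimated change points.

### 5.4 A Closing Remark

The best constant remains open. For exact minimizers it is at most one, and it is natural to ask whether $var(\hat f)\ge\sigma^2E\dim\hat L$ always holds under Gaussian noise. We also do not know whether the logarithm in Theorem 5.3 is needed.

The variance studied here is that of the fitted values at the observed inputs, and nothing is asserted about new inputs. The proof needs a cost in which the fit and the responses interact linearly, so it does not cover the Cox partial likelihood or the estimation of ARMA coefficients.
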